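# Global Convergence of Policy Optimization without Smoothness and below the Compatible Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the global convergence theorem of Liu, Zhang, Başar and Yin for general policy parametrizations. i) Assuming only that the log-policy is Lipschitz in its parameter, we show that a trust-region method reaches an explicit error floor within $\varepsilon$ using $\mathcal O(\varepsilon^{-2})$ trajectories. No smoothness is needed. Under Fisher non-degeneracy this floor never exceeds the usual term $\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$, and it can vanish when that term is of the order of the whole return. ii) We prove that the sample complexity of this guarantee is optimal up to logarithmic factors, jointly in the accuracy, dimension, horizon and condition number. iii) The trust-region method takes time exponential in the dimension, so we also give a polynomial-time natural policy gradient method for objectives with a Hölder gradient. It reaches the usual floor, and smoothness enters its sample complexity only through a logarithm.

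## 1 Introduction

Policy gradient (PG) and natural policy gradient (NPG) methods optimize a parametrized policy directly from sampled trajectories. Their objective is nonconcave, so a global guarantee needs structure. Liu, Zhang, Başar and Yin [1] assumed a bounded and Lipschitz score function, a Fisher information matrix bounded below by $\mu_F I$, and a transferred compatible function approximation error of at most $\varepsilon_{\rm bias}$. They proved that NPG achieves
$$J^\star-J(\theta)\le \frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}+\varepsilon \tag{1}$$
on average over its iterates, with $\mathcal O(\varepsilon^{-3})$ trajectories. Later work lowered this to order $\varepsilon^{-2}$ [4–7].

Two parts of the theorem survived these improvements. First, every $\varepsilon^{-2}$ bound that we know of requires some Lipschitz condition on the score. This excludes Laplace policies and ReLU networks, whose scores jump. Second, the floor in (1) is unchanged. This matters, because Naskar et al. [8] showed that when the assumptions hold on all of $\mathbb R^d$, *every* parameter satisfies (1) with $\varepsilon=0$. A stronger conclusion under those assumptions therefore needs a lower floor.

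**Contributions.** Write $H=1/(1-\gamma)$, and let $R$ bound the rewards and $G$ the score.

- For every Lipschitz log-policy and every $\kappa\ge1$, we reach a floor $\mathcal B_\kappa$ with $\tilde{\mathcal O}(d\kappa^2H^{7/2}R^2\varepsilon^{-2})$ trajectories, with no logarithm in $1/\varepsilon$ (Theorem 4.5). The guarantee holds for the last iterate with high probability.
- For $\kappa=G^2/\mu_F$, this floor is at most the one in (1), even if the Fisher and approximation assumptions hold only on the initial superlevel set (Proposition 4.4). It can be zero when the floor in (1) exceeds $HR/4$ (Section 5).
- We prove a matching lower bound for reaching $\mathcal B_\kappa$ (Theorem 4.9).
- We give a polynomial-time NPG method that achieves (1) at the same rate, up to logarithms, for every fixed Hölder exponent of $\nabla J$ (Theorem 4.7).

**Related Work.**

**Global Convergence of (Natural) PG.** The transferred error comes from Agarwal et al. [2], and the gradient domination inequality that it implies comes from Ding et al. [3]. The closest sample complexity result is that of Cesani, Papini and Restelli [7]. Under a mean-square Lipschitz score, they obtain $\tilde{\mathcal O}(\mu_F^{-3}H^4\varepsilon^{-2})$ and a lower bound of $\Omega(H^2\varepsilon^{-2})$. Since $d\le G^2/\mu_F$, our bound is no worse in $\mu_F$ and better in $H$, up to logarithms. Zhang, Erdogdu and Garg [9] allow Hölder scores, at rates that are $\varepsilon^{-4}$ at best and worsen with the exponent. Naskar et al. [8] avoid the degeneracy above through an exploratory regression and different assumptions, which still include a Lipschitz condition on the score. We do not compare our floor with theirs.

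**Importance Sampling for PG.** Maximizing a variance-penalized importance sampling estimate is due to Swaminathan and Joachims [10] and, in policy search, Metelli et al. [11]. Zhang et al. [12] control importance weights by limiting the step length. Trajectory reuse in PG and NPG is studied in [13, 14]. Our algorithms combine these ideas. Our lower bound uses a sequence of hidden directions, as in oracle lower bounds for nonconvex optimization [15].

| Method | Smoothness required | Floor | Trajectories |
|---|---|---|---|
| NPG [1] | Lipschitz score | as in (1) | $\mathcal O(H^6\varepsilon^{-3})$ |
| HARPG [4] | bounded log-policy Hessian | as in (1) | $\tilde{\mathcal O}(H^6\varepsilon^{-2})$ |
| ANPG [5], NPG-HM [6] | Lipschitz score | as in (1) | $\mathcal O(\varepsilon^{-2})$ |
| LVR-PG [7] | mean-square Lipschitz score | as in (1) | $\tilde{\mathcal O}(\mu_F^{-3}H^4\varepsilon^{-2})$ |
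| Theorem 4.5 | none | $\mathcal B_\kappa$ | $\tilde{\mathcal O}(d\mu_F^{-2}H^{7/2}\varepsilon^{-2})$ |
| Theorem 4.7 | Hölder $\nabla J$ | as in (1) | $\tilde{\mathcal O}(d\mu_F^{-2}H^{7/2}\varepsilon^{-2})$ |
| Theorem 4.9 | none | $\mathcal B_\kappa$ | $\tilde\Omega(d\kappa^{2}H^{7/2}\varepsilon^{-2})$ |

*Table 1: Sample complexities. Parameters that are not displayed are held fixed.*

## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider an MDP with discount factor $\gamma\in(0,1)$, rewards $|r(s,a)|\le R$ and a fixed initial distribution. Policies $\pi_\theta$, $\theta\in\mathbb R^d$, have positive densities with respect to a common measure. Let $J(\theta)$, $A^\theta$ and $\nu^\theta$ be the expected discounted return, the advantage function and the normalized discounted state-action occupancy of $\pi_\theta$. Let $J^\star$ be the supremum of the return over all policies. For an initial parameter $\theta_0$, put
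$$V=HR,\qquad \Delta(\theta)=J^\star-J(\theta)\in[0,2V],\qquad \Theta_0=\{\theta:J(\theta)\ge J(\theta_0)\}.$$

A *trajectory* is $(s_0,a_0,\dots,s_{N-1},a_{N-1})$, where $N\ge1$ is an independent geometric variable of mean $H$. Denote its law by $P_\theta$. Its last pair has law $\nu^\theta$, so $Y=Hr(s_{N-1},a_{N-1})$ satisfies $|Y|\le V$ and $\mathbb E_\theta Y=J(\theta)$.

For trajectories drawn from $P_\theta$, the importance weight and the Hellinger metric are
$$L_{\theta'}=\prod_{t<N}\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)},\qquad h(\theta,\theta')=\Big(\mathbb E_\theta\big(\sqrt{L_{\theta'}}-1\big)^2\Big)^{1/2}.$$

### 2.2 (Natural) Policy Gradients

Where they exist, the score, the trajectory score and the Fisher matrix are
$$\psi_\theta=\nabla_\theta\log\pi_\theta(a|s),\qquad S_\theta=\sum_{t<N}\psi_\theta(s_t,a_t),\qquad F(\theta)=\mathbb E_{\nu^\theta}[\psi_\theta\psi_\theta^\top].$$
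The NPG direction is $w_\theta=F(\theta)^{-1}\nabla J(\theta)$. We write $\|v\|_F^2=v^\top Fv$.

## 3 Policy Optimization with Sample Reuse

Both of our methods run the same outer loop. It calls a *round*, which draws one batch at the current parameter and uses it throughout a small ball. Below, $\hat{\mathbb E}$ is the batch average and $C_1$ is a sufficiently large absolute constant.

**Algorithm 1 (outer loop).** The inputs are $\varepsilon\in(0,V]$, $\delta\in(0,1)$, $\kappa\ge1$ and an integer $m$. Start from $\theta=\theta_0$. For $j=\lceil\log_2(V/\varepsilon)\rceil,\dots,1,0$, repeat $m$ times: replace $\theta$ by the output of a round with accuracy $\varepsilon'=2^j\varepsilon$ and confidence $\delta'=2^{-j-1}\delta/m$. Return the final parameter $\theta_{\rm out}$.

Note that $\varepsilon\le\varepsilon'<2V$ in every round. Define
$$q=\lceil\log_2(32\kappa)\rceil,\qquad \varrho=\frac1{qG\sqrt H},\qquad \beta=\frac1{q\sqrt\kappa}.$$

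**Procedure 2 (trust-region round).** Set
$$a=\frac{20V\sqrt H}{\varepsilon'},\quad \lambda=\frac{\varepsilon'}{20\sqrt{\kappa H}},\quad c=4\sqrt a,\quad K=q+\lceil\log_2a\rceil,\quad \Lambda=d+\log\frac1{\delta'}.$$

1. Draw $n=\lceil C_1q^3\kappa a^2\Lambda\rceil$ trajectories from $P_\theta$.
2. Take a $16^{-K}\varrho$-net $\mathcal N_K$ of the ball $\{\|\theta'-\theta\|\le\varrho\}$, of size at most $e^{4dK}$. For $\theta'\in\mathcal N_K$ compute
$$\hat D(\theta')=\hat{\mathbb E}\big[Y(\min\{L_{\theta'},c\}-1)\big],\qquad \hat z(\theta')^2=\hat{\mathbb E}\min\big\{(\sqrt{L_{\theta'}}-1)^2,1\big\}.$$
3. Maximize $\hat D-4\lambda(\hat z+\beta)$ over $\mathcal N_K$. Return a maximizer if the maximum is nonnegative, and $\theta$ otherwise.

The second round replaces this search by NPG steps. It uses the Hölder constants $L_J,\alpha$ of Theorem 4.7.

**Procedure 3 (NPG round).** Set
$$\bar q=\Big\lceil\log_2\frac{120V\sqrt{\kappa H}}{\varepsilon}\Big\rceil,\quad \bar\varrho=\frac1{\bar qG\sqrt H},\quad I=\Big\lceil\bar\varrho\Big(\frac{20\kappa L_J}{G\varepsilon}\Big)^{1/\alpha}\Big\rceil,\quad \eta=\frac{\bar\varrho}{2I},\quad \eta'=\frac{\eta\varepsilon}{40\kappa V\sqrt H},$$
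and $\bar\Lambda=d(\bar q+\log I)+\log(1/\delta')$.

1. Draw $n=\lceil C_1\bar q\kappa HV^2\bar\Lambda/\varepsilon'^2\rceil$ trajectories from $P_\theta$, and set $\vartheta=\theta$.
2. Repeat the following $I$ times.
   - With $W=L_\vartheta\mathbf 1\{L_\vartheta\le4,\ N\le\lceil2\bar qH\rceil\}$, compute $\hat g=\hat{\mathbb E}[WYS_\vartheta]$ and $\hat F=\hat{\mathbb E}[W(\psi_\vartheta\psi_\vartheta^\top)(s_{N-1},a_{N-1})]$. Put $\hat w=\hat F^{-1}\hat g$.
   - If $\hat w$ is undefined or $\hat g^\top\hat w\le\varepsilon'^2/(4\kappa)$, return $\vartheta$.
   - Otherwise replace $\vartheta$ by a point of the lattice $\theta+(\eta'/\sqrt d)\mathbb Z^d$ nearest to $\vartheta+\eta\hat w/\|\hat w\|$.
3. Return $\vartheta$.

## 4 Theoretical Results

Our main theorem needs only the first of the following assumptions. It is implied by the bounded score assumption of [1].

**Assumption 4.1.** For all $s,a,\theta,\theta'$, we have $|\log\pi_\theta(a|s)-\log\pi_{\theta'}(a|s)|\le G\|\theta-\theta'\|$.

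The second contains the Fisher and approximation assumptions of [1], restricted to $\Theta_0$.

**Assumption 4.2.** There is an optimal policy, with occupancy $\nu^\star$, such that for every $\theta\in\Theta_0$:

1. the log-policy is differentiable at $\theta$ for $(\nu^\theta+\nu^\star)$-almost every $(s,a)$;
2. $F(\theta)\succeq\mu_FI_d$, where $\mu_F>0$;
3. $\mathbb E_{\nu^\star}\big(A^\theta-(1-\gamma)w_\theta^\top\psi_\theta\big)^2\le\varepsilon_{\rm bias}$.

Taking the trace in item 2 gives $d\le G^2/\mu_F$. We write $b=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$ for the floor in (1).

### 4.1 A General Framework for Global Convergence

Fix $B\ge0$. A round that moves from $\theta$ to $\theta^+$ is *successful* if $J(\theta^+)\ge J(\theta)$ and
$$\Delta(\theta^+)\le B+\varepsilon'\qquad\text{or}\qquad J(\theta^+)\ge J(\theta)+\varepsilon'/m.$$

**Proposition 4.3.** Suppose that every round started in $\Theta_0$ is successful with conditional probability at least $1-\delta'$. Then Algorithm 1 satisfies $\Delta(\theta_{\rm out})\le B+\varepsilon$ with probability at least $1-\delta$.

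*Proof.* Successful rounds stay in $\Theta_0$, and the confidences sum to at most $\delta$. So all rounds succeed with probability at least $1-\delta$. On this event, suppose that stage $j$ starts with $\Delta\le B+2^{j+1}\varepsilon$, as the first stage does. Either one of its rounds reaches $\Delta\le B+2^j\varepsilon$, or its $m$ rounds together gain $2^j\varepsilon$. Since $J$ never decreases, the stage ends with $\Delta\le B+2^j\varepsilon$ in both cases. ∎

To define the new floor, we replace the gradient norm by a slope measured over the whole trust region:
$$\operatorname{sl}(\theta)=\max_{\|\theta'-\theta\|\le\varrho}\frac{J(\theta')-J(\theta)}{h(\theta,\theta')+\beta},\qquad \mathcal B_\kappa=\sup_{\theta\in\Theta_0}\Big\{\Delta(\theta)-2\sqrt{\kappa H}\,\operatorname{sl}(\theta)\Big\}. \tag{2}$$
A saddle point or a narrow local maximum can have a large slope, although its gradient is zero. Along a maximizing sequence of $J$ the slope tends to zero, so $\mathcal B_\kappa\ge J^\star-\sup_\theta J(\theta)\ge0$.

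**Proposition 4.4.** Under Assumptions 4.1 and 4.2, $\mathcal B_\kappa\le b$ for every $\kappa\ge G^2/\mu_F$.

The proof is in Appendix B. It uses no continuity of the score or of $\nabla J$.

### 4.2 Global Convergence Results

**Theorem 4.5 (main result).** Let Assumption 4.1 hold and let $\kappa\ge1$. Run Algorithm 1 with Procedure 2 and $m=\lceil20q\kappa\sqrt H\rceil$. With probability at least $1-\delta$,
$$J^\star-J(\theta_{\rm out})\le\mathcal B_\kappa+\varepsilon.$$
The number of trajectories is
$$\mathcal O\left(\frac{\kappa^2R^2\log^4(2\kappa)}{(1-\gamma)^{7/2}\,\varepsilon^2}\Big(d+\log\frac{\kappa H}{\delta}\Big)\right),$$
with an absolute implied constant. If Assumption 4.2 also holds and $\kappa=G^2/\mu_F$, then (1) follows.

**Remark 4.6.** Compared with the NPG theorem of [1], this result drops the Lipschitz score, localizes the other assumptions, lowers the floor and improves the rate. Taking $\delta=\varepsilon/(2V)$ gives the bound $\mathcal B_\kappa+2\varepsilon$ in expectation. The search in Procedure 2 takes time exponential in $d$, which the next theorem avoids.

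**Theorem 4.7.** Let Assumptions 4.1 and 4.2 hold and let $\kappa\ge G^2/\mu_F$. Suppose that $J$ is differentiable and $\|\nabla J(\theta)-\nabla J(\theta')\|\le L_J\|\theta-\theta'\|^\alpha$ for all $\theta,\theta'$, where $L_J>0$ and $\alpha\in(0,1]$. Run Algorithm 1 with Procedure 3 and $m=\lceil20\bar q\kappa\sqrt H\rceil$. With probability at least $1-\delta$, the output satisfies (1). The number of trajectories is
$$\mathcal O\left(\frac{\kappa^2R^2\,\bar q^{\,2}}{(1-\gamma)^{7/2}\,\varepsilon^2}\Big(d(\bar q+\log I)+\log\frac1\delta\Big)\right).$$
For fixed $\alpha$, the expected number of arithmetic operations and of policy and score evaluations is polynomial in the problem parameters and $1/\varepsilon$.

**Remark 4.8.** The constants $L_J$ and $\alpha$ enter the sample complexity only through $\log I$, and the score may be discontinuous. If the score is $M$-Lipschitz, then $\alpha=1$ and $L_J=MRH^2+2G^2RH^3$ are valid [1, Lemma B.1], so the dependence on $M$ is logarithmic.

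An *on-policy algorithm* knows the policy class, chooses parameters adaptively, observes one trajectory from each, and outputs a parameter. Its computation is unrestricted.

**Theorem 4.9.** There is an absolute constant $C$ with the following property. Let $\gamma\ge1/2$, $\kappa\ge1$, $G,R>0$ and $0<\varepsilon\le V$, and put $\Lambda_0=\log(d\kappa HV/\varepsilon)$. Suppose that
$$\min\{d,\kappa\sqrt H\}\ge C\Lambda_0,\qquad \varepsilon\le\frac{V}{C\kappa\Lambda_0^2}.$$
Then there are a policy class satisfying Assumption 4.1, an initial parameter and a finite family of MDPs such that every on-policy algorithm using at most
$$\frac{d\kappa^2R^2}{C\Lambda_0^3\,(1-\gamma)^{7/2}\,\varepsilon^2}$$
trajectories has $J^\star-J(\theta_{\rm out})>\mathcal B_\kappa+\varepsilon$ with probability at least $1/2$ on some MDP of the family.

**Remark 4.10.** In this regime, all four exponents in Theorem 4.5 are optimal. The lower bound concerns the floor $\mathcal B_\kappa$. We do not claim that the same exponents are optimal for the weaker guarantee (1).

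## 5 An Example Separating the Two Floors

The following smooth example satisfies the score and Fisher assumptions of [1] on all of $\mathbb R$. It has $b>V/4$, even with the error restricted to $\Theta_0$, while $\mathcal B_{400}=0$.

Take one state and $d=1$. An action consists of three independent bits, with logits $z(\theta)$, $\cos\theta$ and $\sin\theta$. The reward is $R$ times the first bit. Let $G=5$, $\kappa=400$ and $\omega=2\pi/\varrho$, and set
$$z(\theta)=\theta-\frac2\omega\sin(\omega\theta),\qquad \theta_0=-\frac{\pi}{3\omega}.$$
With $\varsigma$ the logistic function, $J=V\varsigma(z)$ and $J^\star=V$. The score is Lipschitz and bounded by $5$. The last two bits give $F\ge\varsigma'(1)>1/6$, so $\kappa\ge G^2/\mu_F$.

The point $\theta_0$ is a strict local maximum, and $0<z(\theta_0)<1$. Lemma A.2 below therefore gives $b\ge\Delta(\theta_0)>V/4$.

On the other hand, $z\ge0$ on $\Theta_0$ and $z(\theta+\varrho)=z(\theta)+\varrho$. Hence, for $\theta\in\Theta_0$,
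$$J(\theta+\varrho)-J(\theta)=\varsigma(z(\theta)+\varrho)(1-e^{-\varrho})\Delta(\theta)\ge\varrho\Delta(\theta)/4.$$
Lemma A.1 gives $h+\beta\le2/q$ on the ball, so $\operatorname{sl}(\theta)\ge\Delta(\theta)/(40\sqrt H)$ and $\mathcal B_{400}=0$. Theorem 4.5 thus finds an $\varepsilon$-optimal policy, whereas exact PG and NPG never leave $\theta_0$.

## 6 Concluding Remarks

Smoothness is unnecessary for global convergence at the rate $\varepsilon^{-2}$, and the compatible approximation error is not the lowest floor attainable at that rate. For the floor (2), we have determined the on-policy sample complexity up to logarithms. We have not shown how to reach this floor in polynomial time. It is also open whether Theorem 4.9 extends to arbitrary behavior policies.

## Appendix A: Helper Lemmas

We use two standard facts [16].

*Bernstein's inequality.* If $|X|\le c$ and $\mathbb EX^2\le v^2$, then an average of $n$ independent copies satisfies, with probability at least $1-2e^{-x}$,
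$$|\hat{\mathbb E}X-\mathbb EX|\le v\sqrt{2x/n}+cx/n. \tag{3}$$

*Nets.* The unit ball and the unit sphere each contain an $\eta$-net of size at most $(1+2/\eta)^d$. For a $1/4$-net of the sphere, $\|y\|\le\frac43\max_v|v^\top y|$, and $\|M\|\le2\max_v|v^\top Mv|$ for symmetric $M$.

**Lemma A.1.** Let Assumption 4.1 hold.

(a) $h(\theta,\theta')\le G\sqrt H\|\theta-\theta'\|$ and $|J(\theta)-J(\theta')|\le2Vh(\theta,\theta')$.

(b) If $\|\theta'-\theta\|\le1/(pG\sqrt H)$, then $\mathbb E_\theta L_{\theta'}^k\le2$ for $0\le k\le p$.

(c) Suppose that the log-policy is differentiable at $\theta$ for $\nu^\theta$-almost every $(s,a)$. Then $J$ is differentiable at $\theta$, with $\nabla J(\theta)=\mathbb E_\theta[YS_\theta]$. Moreover, $\mathbb E_\theta[S_\theta S_\theta^\top]=HF(\theta)$ and
$$\lim_{t\downarrow0}h(\theta,\theta+tv)/t=\tfrac12\sqrt H\,\|v\|_{F(\theta)}.$$

*Proof.* Put $u=G\|\theta'-\theta\|$. At any state, $X=\log(\pi_{\theta'}/\pi_\theta)$ satisfies $|X|\le u$ and $\mathbb E_{\pi_\theta}e^X=1$. Hoeffding's lemma gives $\mathbb Ee^{kX}\le e^{k\mathbb EX+k^2u^2/2}$. The case $k=1$ and Jensen's inequality give $-u^2/2\le\mathbb EX\le0$.

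(a) By the chain rule, $h^2\le\mathrm{KL}(P_\theta\|P_{\theta'})\le Hu^2/2$. By Cauchy–Schwarz, $\mathbb E_\theta|L_{\theta'}-1|\le2h$. Both claims follow.

(b) With $x=k^2u^2/2\le1/(2H)$, conditioning on $N$ gives
$$\mathbb E_\theta L_{\theta'}^k\le\mathbb Ee^{Nx}=\big(1-H(1-e^{-x})\big)^{-1}\le2.$$

(c) We have $|L_{\theta'}-1|/\|\theta'-\theta\|\le NGe^{Nu}$, which is square integrable for small $u$. Dominated convergence shows that $L_{\theta'}$ and $\sqrt{L_{\theta'}}$ are differentiable at $\theta'=\theta$ in $L^2(P_\theta)$, with derivatives $S_\theta$ and $S_\theta/2$. Differentiating $\int\pi_{\theta'}(a|s)\,da=1$ in the same way shows that each score has conditional mean zero. The scores along a trajectory are therefore orthogonal, and
$$\mathbb E_\theta[S_\theta S_\theta^\top]=\sum_{t\ge0}\gamma^t\,\mathbb E[(\psi_\theta\psi_\theta^\top)(s_t,a_t)]=HF(\theta).$$
The claims follow. ∎

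The next lemma is the inequality of [3], stated in the Fisher norm.

**Lemma A.2.** Under Assumptions 4.1 and 4.2, if $\kappa\ge G^2/\mu_F$ and $\theta\in\Theta_0$, then
$$\Delta(\theta)\le b+\sqrt\kappa\,\|\nabla J(\theta)\|_{F(\theta)^{-1}}.$$

*Proof.* The performance difference lemma [17] states that $\Delta(\theta)=H\,\mathbb E_{\nu^\star}A^\theta$. By Jensen's inequality, this is at most $b+\mathbb E_{\nu^\star}[w_\theta^\top\psi_\theta]\le b+G\|w_\theta\|$. Finally, $\|w_\theta\|\le\mu_F^{-1/2}\|\nabla J(\theta)\|_{F^{-1}}$. ∎

## Appendix B: Proof of Proposition 4.4

We use the penalization argument behind Ekeland's principle [18]. Put $\mu=G^2/\kappa\le\mu_F$, so that $\beta/\varrho=\sqrt{H\mu}$.

Fix $\theta\in\Theta_0$ and $\lambda>\operatorname{sl}(\theta)$. Let $\bar\theta$ maximize the continuous function
$$\theta'\mapsto J(\theta')-\lambda h(\theta,\theta')-\lambda\beta\|\theta'-\theta\|/\varrho$$
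over $\|\theta'-\theta\|\le\varrho$. The maximum is at least $J(\theta)$, so $\bar\theta\in\Theta_0$. The point $\bar\theta$ is interior, since a maximizer on the boundary would give $\operatorname{sl}(\theta)\ge\lambda$.

Let $w=w_{\bar\theta}$ and $g=\|\nabla J(\bar\theta)\|_{F^{-1}}=\|w\|_F$. Optimality and the triangle inequality give, for small $t>0$,
$$J(\bar\theta+tw)-J(\bar\theta)\le\lambda h(\bar\theta,\bar\theta+tw)+\lambda t\sqrt{H\mu}\,\|w\|.$$
Divide by $t$ and let $t\downarrow0$. Lemma A.1(c) and $\sqrt\mu\|w\|\le g$ give $g^2\le\frac32\lambda\sqrt H\,g$.

Also, $J(\bar\theta)-J(\theta)\le\lambda(1/q+\beta)\le\lambda/2$. Applying Lemma A.2 at $\bar\theta$, we get
$$\Delta(\theta)\le b+\tfrac32\lambda\sqrt{\kappa H}+\tfrac12\lambda\le b+2\lambda\sqrt{\kappa H}.$$
Let $\lambda\downarrow\operatorname{sl}(\theta)$ and take the supremum over $\theta$. ∎

## Appendix C: Proof of Theorem 4.5

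Fix a round started at $\theta\in\Theta_0$. All expectations and $L^2$ norms are under $P_\theta$. We have $q\ge5$ and $2^q\ge\max\{q^2,32\kappa\}$. Consequently,
$$4^{-q}\le\frac{\beta^2}{32},\qquad 2^{-q}\le\frac\beta5,\qquad a\ge10,\qquad \frac\lambda V=\frac1{a\sqrt\kappa},\qquad K^2=\mathcal O(q^2\sqrt a).$$

**Step 1: second moments.** For $\theta'$ in the ball, let
$$Z_{\theta'}=\min\{(\sqrt{L_{\theta'}}-1)^2,1\},\qquad z(\theta')=(\mathbb EZ_{\theta'})^{1/2}\le h(\theta,\theta').$$
When $L_{\theta'}\le4$, we have $(L_{\theta'}-1)^2\le9Z_{\theta'}$. By Lemma A.1(b), $\mathbb E[L_{\theta'}^2;L_{\theta'}>4]\le2\cdot4^{2-q}\le\beta^2$. Therefore
$$\|L_{\theta'}-1\|_2\le3z(\theta')+\beta. \tag{4}$$
For two points of the ball, Cauchy–Schwarz and Lemma A.1(b) give
$$\mathbb E(L_{\theta'}-L_{\theta''})^2\le\big(\mathbb E|L_{\theta'}-L_{\theta''}|\cdot\mathbb E|L_{\theta'}-L_{\theta''}|^3\big)^{1/2}\le\big(8h(\theta',\theta'')\big)^{1/2}. \tag{5}$$

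**Step 2: the estimated gain.** We use a standard chaining argument. For $q\le k<K$, fix a $16^{-k}\varrho$-net $\mathcal N_k$ of the ball, of size at most $e^{4dk}$. Give each point of $\mathcal N_k$, $k>q$, a nearest parent in $\mathcal N_{k-1}$. Each $\theta'\in\mathcal N_K$ then has a chain of ancestors $\theta'=\theta'_K,\dots,\theta'_q$.

By (5) and Lemma A.1(a), $\|L_{\theta'_k}-L_{\theta'_{k-1}}\|_2\le4\cdot2^{-k}$. Together with (4), this gives $\|L_{\theta'_q}-1\|_2\le3z(\theta')+2\beta$.

Put $X_{\theta'}=(Y/V)(\min\{L_{\theta'},c\}-1)$. The variables $X_{\theta'_q}$ and $X_{\theta'_k}-X_{\theta'_{k-1}}$ are bounded by $c$, and they obey the $L^2$ bounds just stated. Apply (3) with $x=8k\Lambda$ to each of these variables at level $k$. Apply it also with $x=8K\Lambda$ to each $Z_{\theta'}$, $\theta'\in\mathcal N_K$. The total failure probability is at most $4\sum_{k\ge5}e^{4dk-8k\Lambda}\le\delta'$. We work outside this event from now on.

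Since $\sum_{k>q}2^{-k}\sqrt k\le3\cdot2^{-q}\sqrt q$, summing along the chain gives
$$|\hat{\mathbb E}X_{\theta'}-\mathbb EX_{\theta'}|\le20\big(z(\theta')+\beta\big)\sqrt{\frac{q\Lambda}n}+\frac{8cK^2\Lambda}n\le\frac{z(\theta')+\beta}{2a\sqrt\kappa}.$$
The last inequality holds for large $C_1$. Indeed, $\sqrt{q\Lambda/n}\le1/(a\sqrt{C_1\kappa})$, and the second term is $\mathcal O(1/(C_1q\kappa a))$.

The error caused by clipping, divided by $V$, is at most
$$\mathbb E(L_{\theta'}-c)_+\le2c^{1-q}\le8\cdot4^{-q}a^{-2}\le\frac\beta{2a\sqrt\kappa}.$$
Thus every $\theta'\in\mathcal N_K$ satisfies
$$\big|\hat D(\theta')-(J(\theta')-J(\theta))\big|\le\lambda\big(z(\theta')+\beta\big). \tag{6}$$

**Step 3: the estimated penalty.** We have $0\le Z_{\theta'}\le1$ and $\mathbb EZ_{\theta'}^2\le z^2$. For large $C_1$, also $8K\Lambda/n\le\beta^2/32$. Hence (3) gives $|\hat z^2-z^2|\le z\beta/4+\beta^2/32$.

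If $|\hat z-z|>\beta/2$, the left side would be at least $\frac\beta2\max\{z,\frac\beta2\}\ge z\beta/4+\beta^2/8$, which is impossible. So
$$\tfrac12(z+\beta)\le\hat z+\beta\le\tfrac32(z+\beta). \tag{7}$$

**Step 4: the round is successful.** If the maximum in Procedure 2 is nonnegative, (6) and (7) show that the round gains at least
$$\lambda\beta=\frac{\varepsilon'}{20q\kappa\sqrt H}\ge\frac{\varepsilon'}m.$$

Otherwise they give $J(\theta')-J(\theta)\le7\lambda(h(\theta,\theta')+\beta)$ on $\mathcal N_K$. Every point of the ball is within Hellinger distance $16^{-K}$ of the net. Moreover,
$$(7\lambda+2V)16^{-K}\le3V4^{-q}/a\le\lambda\beta.$$
Lemma A.1(a) now gives $\operatorname{sl}(\theta)\le8\lambda$. By (2), $\Delta(\theta)\le\mathcal B_\kappa+16\lambda\sqrt{\kappa H}\le\mathcal B_\kappa+\varepsilon'$.

Proposition 4.3 applies with $B=\mathcal B_\kappa$. The total number of trajectories is
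$$\mathcal O\Big(mq^3\kappa HV^2\varepsilon^{-2}\sum_{j\ge0}4^{-j}\big(d+j+\log(2m/\delta)\big)\Big),$$
which is the stated bound. The last claim of the theorem is Proposition 4.4. ∎

## Appendix D: Proof of Theorem 4.7

Fix a round started at $\theta\in\Theta_0$. Put $g_0=\varepsilon'/\sqrt\kappa$ and $\mu=G^2/\kappa$. Each step moves by at most $2\eta$, so all iterates are lattice points within distance $\bar\varrho$ of $\theta$. Since $d\le\kappa$, the number of such points is at most
$$(1+2\bar\varrho\sqrt d/\eta')^d=e^{\mathcal O(d(\bar q+\log I))}.$$

**Step 1: uniform estimates.** Fix such a point $\vartheta\in\Theta_0$, and write $F=F(\vartheta)$. Let $\|v\|_F=1$, so that $|v^\top\psi_\vartheta|\le\sqrt\kappa$. By Lemma A.1(b),
$$P_\vartheta(W=0)\le\mathbb E_\theta[L_\vartheta;L_\vartheta>4]+\gamma^{2\bar qH}\le9\cdot4^{-\bar q}.$$
We bound two variables by changing the measure from $P_\theta$ to $P_\vartheta$ and using Lemma A.1(c).

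- The variable $WYv^\top S_\vartheta$ is bounded by $12V\sqrt\kappa\,\bar qH$ and has second moment at most $4V^2H$. By Cauchy–Schwarz, its mean differs from $v^\top\nabla J(\vartheta)$ by at most $3V\sqrt H\,2^{-\bar q}\le g_0/40$.
- The variable $W(v^\top\psi_\vartheta(s_{N-1},a_{N-1}))^2$ is bounded by $4\kappa$ and has second moment at most $4\kappa$. Its mean differs from $1$ by at most $9\kappa4^{-\bar q}\le1/1600$.

Apply (3) with $x=\mathcal O(\bar\Lambda)$. Take a union bound over these lattice points and, for each, over a $1/4$-net of $\{\|v\|_F=1\}$. For large $C_1$, the two total errors are at most $g_0/20$ and $1/4$; here we use $\varepsilon'<2V$. So, with probability at least $1-\delta'$, all these lattice points satisfy
$$\|\hat g-\nabla J(\vartheta)\|_{F^{-1}}\le g_0/10,\qquad \tfrac12F\preceq\hat F\preceq2F. \tag{8}$$
Because (8) is uniform, it applies to iterates that depend on the batch.

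**Step 2: progress.** Suppose that the current iterate lies in $\Theta_0$, and put $\hat\sigma^2=\hat g^\top\hat w$.

If $\hat\sigma\le g_0/2$, then (8) gives $\|\nabla J(\vartheta)\|_{F^{-1}}\le g_0/\sqrt2+g_0/10\le g_0$. By Lemma A.2, the returned point has $\Delta(\vartheta)\le b+\varepsilon'$.

Otherwise, (8) gives $\|\hat w\|_F\le\sqrt2\,\hat\sigma$. Hence
$$\nabla J(\vartheta)^\top\hat w\ge\hat\sigma^2-\tfrac{\sqrt2}{10}g_0\hat\sigma\ge0.7\hat\sigma^2,\qquad \|\hat w\|\le\sqrt{2/\mu}\,\hat\sigma.$$
The directional derivative along $\hat w/\|\hat w\|$ is therefore at least $G\varepsilon'/(5\kappa)$.

The Hölder remainder is at most $L_J\eta^{1+\alpha}\le\eta G\varepsilon/(20\kappa)$. By Lemma A.1(a), rounding loses at most $2VG\sqrt H\eta'=\eta G\varepsilon/(20\kappa)$. So the step gains at least $\eta G\varepsilon'/(10\kappa)$, and the next iterate lies in $\Theta_0$. A round that completes all $I$ steps gains at least
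$$\frac{\bar\varrho G\varepsilon'}{20\kappa}=\frac{\varepsilon'}{20\bar q\kappa\sqrt H}\ge\frac{\varepsilon'}m.$$

Proposition 4.3 applies with $B=b$. Summing the batch sizes as in Appendix C, with $\log m=\mathcal O(\bar q)$, gives the sample complexity. Each round has at most $I$ steps, and each step makes one pass over the batch and solves one $d\times d$ linear system. ∎

## Appendix E: Proof of Theorem 4.9

We hide a sequence of keys. Holding one key gives access to a weak hint about the next, so the keys have to be learned in order.

Rescaling $\theta$ does not change $\mathcal B_\kappa$. We may therefore assume that $G=C_0/\sqrt H$, where $C_0=224$. Put
$$\sigma=\frac\varrho4=\frac1{4qC_0},\qquad \ell=\lceil C_2\Lambda_0\rceil,\qquad \zeta=3e^{-\ell/4}.$$
We choose the absolute constant $C_2$ large, and then $C$ large in terms of $C_2$. Let $T$ be the largest even integer with
$$D:=3\ell T\le\frac{\kappa\sqrt H}{16C_0}.$$
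Then $T\ge8$ and $D=\Theta(\kappa\sqrt H)$.

### E.1 The policy class

Write $\theta=(t,y^0,y^1)$ with $y^0,y^1\in\mathbb R^{d'}$ and $d'=\lfloor(d-1)/2\rfloor$. Any remaining coordinate is set to zero at the vertices defined below.

By Hoeffding's inequality for random sign vectors, there is a set $U$ of $\lfloor e^{d'/256}\rfloor$ unit vectors whose pairwise inner products are at most $1/8$. For $u\in U$ define
$$\alpha_u(y)=\big(4u^\top y-3\|y\|\big)_+ .$$
Similar cone functions appear in [19]. Each $\alpha_u$ is $7$-Lipschitz. At most one of them is positive at any $y$, because $\|u+v\|\le3/2$ for distinct $u,v\in U$.

Let $t_j=3\ell(j-1)$. Define piecewise linear functions, zero outside the ranges shown:

- For $0\le j\le T$, $X_j$ takes the values $0,\ell,\ell,0$ at $t_j,\ t_j+\ell,\ t_j+4\ell,\ t_j+5\ell$.
- For $1\le j\le T$, $Z_j$ takes the values $0,4\ell,0$ at $t_j,\ t_j+2\ell,\ t_j+3\ell$.

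Note that $Z_j\le4X_j$. For $1\le j\le T$, $s\in\sigma\mathbb Z\cap[0,3\ell]$ and $u,v\in U$, the *vertex* $[j,s,u,v]$ is the parameter
$$t=t_j+s,\qquad y^{(j-1)\bmod2}=X_{j-1}(t)\,u,\qquad y^{j\bmod2}=X_j(t)\,v.$$
Changing $s$ by $\sigma$ moves a vertex by at most $2\sigma$. The vertex $[j,0,u,v]$ does not depend on $v$. For $j<T$, we have $[j,3\ell,u,v]=[j+1,0,v,v']$ for every $v'$. Fix $u_0\in U$, and let $\theta_0=[1,0,u_0,\cdot]$.

Let $\mathbf c(\theta)$ be the vector with the following coordinates:
$$x_{j,u}=\min\{\alpha_u(y^{j\bmod2}),X_j(t)\},\qquad z_{j,u}=\min\{4x_{j,u},Z_j(t)\},$$
$$k=\min\{t_+,D\}-\sum_jZ_j(t),\qquad w=\min\{1,\text{distance from }\theta\text{ to the set of vertices}\}.$$
Each coordinate is $28$-Lipschitz. At any $\theta$, at most two of the $x_{j,u}$ and one of the $z_{j,u}$ are nonzero. Hence $\|\mathbf c(\theta)-\mathbf c(\theta')\|_1\le C_0\|\theta-\theta'\|$.

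### E.2 The MDPs

With probability $1-1/\kappa$, the initial state is absorbing with reward zero. Otherwise a *game* of $N_0=\lceil H\rceil$ steps with zero reward is played.

In the game, $\pi_\theta$ chooses the action $\mathbf c(\theta)/\sqrt{N_0}$ plus independent standard Laplace noise in each coordinate. Elsewhere the policy does not depend on $\theta$. Thus Assumption 4.1 holds.

The state records the time and the sum of the actions. At the end of the game, this sum divided by $\sqrt{N_0}$ is $\bar{\mathbf c}=\mathbf c(\theta)+\xi$. The coordinates of $\xi$ are independent and symmetric. Each satisfies $\mathbb Ee^{\xi_i/2}\le4/3$, so $\Pr(|\xi_i|>x)\le3e^{-x/2}$.

An MDP of the family is indexed by keys $u_1,\dots,u_T\in U$. Write $[\cdot]_p$ for clipping to $[-p,p]$. Put $I_j=\mathbf 1\{\bar x_{j,u_j}>\ell/2\}$ for $0\le j\le T$, and
$$f=\Big(\max_jI_j\Big)\big(4D+[\bar k]_{2D}\big)+\sum_{j=1}^T\max\{I_{j-1},I_j\}\,[\bar z_{j,u_j}]_{5\ell}-\frac{64D}\sigma[\bar w]_\ell.$$
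After the game, the MDP enters an absorbing state with reward $+R$ or $-R$. The sign has mean $\delta_0f$, where
$$\delta_0=\frac{\lambda_0\kappa}{\gamma^{N_0}V},\qquad \lambda_0=\frac{8\varepsilon}D.$$
Since $\gamma^{N_0}\ge1/8$, we have $\delta_0=\Theta(\varepsilon/(V\sqrt H))$. Also $|f|=\mathcal O(\ell^2\kappa\sqrt H)$, so the hypothesis on $\varepsilon$ ensures $|\delta_0f|\le1/2$. With $\Phi(\theta)=\mathbb Ef$, the return is $J=\lambda_0\Phi$.

### E.3 The floor

**Values at vertices.** At $[j,s,u,v]$, let $Q=\Pr(\max\{I_{j-1},I_j\}=1)$. Every other $I_i$ equals $1$ with probability at most $\zeta$. Clipping changes the means of $\bar k$ and $\bar z_{j,u_j}$ by at most $\zeta$. All other clipped variables in $f$ have mean zero. By independence, and for large $C_2$,
$$\Big|\Phi-Q\cdot\big(4D+t-Z_j(t)\mathbf 1\{v\ne u_j\}\big)\Big|\le6D(T+1)\zeta+2\zeta\le\frac\sigma{100}. \tag{9}$$
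In particular, $\Phi(\theta_0)\ge4D-1$, and every vertex in $\Theta_0$ has $Q\ge1/2$.

By the identifications in E.1, every vertex in $\Theta_0$ has a representation of one of three types.

1. $v=u_j$ and $s<3\ell$. Increase $s$ by $\sigma$. The bracket in (9) grows by $\sigma$. If $s<\ell$, then $Q$ does not decrease, and otherwise the new $Q$ is at least $1-\zeta$. So $\Phi$ grows by at least $\sigma/4$.
2. $v\ne u_j$ and $s>0$. Then $s<2\ell$, since otherwise $Q\le2\zeta$. Decrease $s$ by $\sigma$. The bracket grows by $\sigma$ and $Q$ does not decrease. Again $\Phi$ grows by at least $\sigma/4$.
3. $j=T$, $s=3\ell$ and $v=u_T$. Then $\Phi\ge5D-1$.

**Other parameters.** The first two terms of $f$ have a sum bounded by $8D$ in absolute value. Apply the divergence bound from the proof of Lemma A.1(a) to the $N_0$ actions. It shows that the mean of this sum changes by at most $16D\min\{1,C_0\|\theta-\theta'\|\}$ between $\theta$ and $\theta'$. Also, $\mathbb E[\bar w]_\ell\ge w/2$. So a vertex $\theta^\circ$ nearest to $\theta$ satisfies
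$$\Phi(\theta)\le\Phi(\theta^\circ)-16Dw/\sigma.$$
Since $\Phi(\theta^\circ)\le8D$, every $\theta\in\Theta_0$ lies within $\sigma$ of a vertex whose value is at least as large. Hence there is a $\theta'$ within distance $3\sigma\le\varrho$ of $\theta$ such that
$$\Phi(\theta')\ge\Phi(\theta)+\sigma/4\qquad\text{or}\qquad\Phi(\theta')\ge\max\{\Phi(\theta),5D-1\}.$$

The game is entered with probability $1/\kappa$. Lemma A.1(a), applied conditionally on this event, gives $h(\theta,\theta')\le\beta$. Therefore
$$2\sqrt{\kappa H}\operatorname{sl}(\theta)\ge q\kappa\sqrt H\,\lambda_0\big(\Phi(\theta')-\Phi(\theta)\big).$$
As $q\kappa\sqrt H\sigma/4\ge D$, both alternatives give $J(\theta)+2\sqrt{\kappa H}\operatorname{sl}(\theta)\ge\lambda_0(5D-1)$. That is,
$$J^\star-\mathcal B_\kappa\ge\lambda_0(5D-1).$$

**What a good output must do.** Say that $\theta$ *touches* key $j$ if $x_{j,u_j}(\theta)>0$.

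An output with $\Delta(\theta_{\rm out})\le\mathcal B_\kappa+\varepsilon$ has $\Phi\ge4D+3D/4$. By (9), its nearest vertex $[j,s,u,v]$ has $Q\ge1/2$ and $t\ge3D/4-1$, so $j-1\ge T/2$. At that vertex, one of $x_{j-1,u_{j-1}}$ and $x_{j,u_j}$ is at least $\ell/4$, since otherwise $Q\le6e^{-\ell/8}$. These coordinates are $7$-Lipschitz. Thus $\theta_{\rm out}$ touches a key of index at least $T/2$.

### E.4 The keys are found slowly

Draw $u_1,\dots,u_T$ independently and uniformly from $U$. Put
$$n_0=\Big\lfloor\frac{\kappa\log|U|}{68\ell^2\delta_0^2}\Big\rfloor,\qquad n=\frac{Tn_0}2=\Theta\Big(\frac{d\kappa^2H^{7/2}R^2}{\ell^3\varepsilon^2}\Big).$$
Consider an algorithm with $n$ queries, and count its output as query $n+1$. We may reveal to it, for each query, whether the game was entered, all $N_0$ actions and the final sign. It can simulate a trajectory from this information.

For $j\ge1$, let $\tau_j$ be the first query that touches a key of index at least $j$, with $\tau_j=\infty$ if there is none. Set $\tau_0=1$ and
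$$E_j=\{\tau_j<\infty,\ \tau_j\le\tau_{j-1}+n_0\}.$$
A good output implies $\tau_{T/2}\le n+1$, and hence one of $E_1,\dots,E_{T/2}$.

Fix $j$. Let $f_{<j}$ be obtained from $f$ by setting $I_i=0$ for $i\ge j$ and deleting the summands of index $i\ge j$. It does not depend on $u_j,\dots,u_T$. We compare three joint laws of the keys and the interaction:

- $\mathbb P$ uses $f$ in every query.
- $\mathbb Q$ uses $f_{<j}$ in every query.
- $\mathbb P'$ uses $f_{<j}+I_{j-1}[\bar z_{j,u_j}]_{5\ell}$ in the queries $i\in[\tau_{j-1},\tau_{j-1}+n_0)$, and $f_{<j}$ in all others.

Couple $\mathbb P$ and $\mathbb P'$ by using the same keys and the same randomness. Outside an event of probability at most $n(T+1)\zeta$, an indicator $I_i$ equals $1$ only in queries that touch key $i$. The responses then agree in all queries before $\min\{\tau_j,\tau_{j-1}+n_0\}$. Consequently,
$$\mathbb P(E_j)\le\mathbb P'(E_j)+n(T+1)\zeta.$$

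Under $\mathbb Q$, the queries are independent of $u_j,\dots,u_T$. Each query has at most two positive coordinates $x_{i,u}$. So $\mathbb Q(E_j)\le2(n+1)/|U|$.

Given the keys and the past, the laws $\mathbb P'$ and $\mathbb Q$ differ only in the final sign, and only in at most $n_0$ queries. The conditional $\chi^2$-divergence of each such query is at most
$$\frac1\kappa\cdot\frac{(5\ell\delta_0)^2}{3/4}\le\frac{34\ell^2\delta_0^2}\kappa.$$
Iterated conditioning gives $\mathbb E_{\mathbb Q}(d\mathbb P'/d\mathbb Q)^2\le\exp(34n_0\ell^2\delta_0^2/\kappa)\le|U|^{1/2}$. By Cauchy–Schwarz,
$$\mathbb P(E_j)\le\sqrt{2(n+1)}\,|U|^{-1/4}+n(T+1)\zeta.$$

Finally, $\log(nT)=\mathcal O(\Lambda_0)$. For large $C_2$ and $d\ge C\Lambda_0$, the right side is at most $1/T$. The probability of a good output, averaged over the keys, is therefore at most $1/2$. Some choice of keys proves the theorem. ∎
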